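# Limits to the lifting of the Miller–Tucker–Zemlin constraints under distance and time window restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vehicle routing with a distance limit or time windows, on $n$ vertices, with integer data at most $L$ and the triangle inequality. The Miller–Tucker–Zemlin constraints keep the linear relaxation at $\ell_1$-distance at least $1/(2L)$ from every infeasible integer solution. We show that raising this distance to $t/L$ takes $(\Theta(t))^n$ inequalities in the arc and arrival time variables, in the worst case, for $4n\le L\le 2^n$ and $1\le t\le\min\{\sqrt n,L/n\}$. In particular, unlike the capacitated problem, these problems do not always have a formulation in the arc variables with $2^{O(n)}$ inequalities and bounded integer coefficients. For $L=2^n$, a formulation with such coefficients can require $(n!)^{1-o(1)}$ inequalities.

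vehicle routing problem \* time windows \* subtour elimination constraints \* lifting \* lower bounds

## 1. Introduction

Let $G$ be the complete directed graph on $\{1,\dots,n\}$. Vertex 1 is a depot with $m$ vehicles and the other vertices are customers. The arc lengths $c_{ij}$ are positive integers satisfying the triangle inequality. A *routing* is a set of $m$ circuits through the depot that together visit each customer once. We deal with two vehicle routing problems (VRPs).

(i) In the VRP *with time windows* (TWVRP), service at customer $i$ must take place in $[a_i,b_i]$, where $a_i$ and $b_i$ are integers with $c_{1i}\le a_i\le b_i$. The earliest service time is $u_j=a_j$ for the first customer of a route, and $u_j=\max\{a_j,u_i+c_{ij}\}$ if $j$ follows customer $i$. A routing is feasible if $u_i\le b_i$ for all customers $i$.

(ii) In the *distance constrained* VRP (DVRP), a routing is feasible if no route is longer than $L$. This is the special case $a_i=c_{1i}$, $b_i=L-c_{i1}$, in which $u_i$ is the distance driven from the depot to $i$.

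In both problems we assume that all $c_{ij}$ and $b_i$ are at most the integer $L$.

Let $x_{ij}$ indicate the use of arc $(i,j)$. The *degree equations* give every customer in-degree and out-degree 1, and the depot in-degree and out-degree $m$. The Miller–Tucker–Zemlin (MTZ) constraints [14] take the form

$$u_i-u_j+Mx_{ij}\le M-c_{ij}\qquad(i,j=2,\dots,n;\ i\ne j),\tag{1}$$

$$a_i\le u_i\le b_i\qquad(i=2,\dots,n),\tag{2}$$

where $M=2L$ is large enough. Desrochers and Laporte [6] strengthened these constraints by lifting and indicated that more lifting is possible. Corrections and generalizations of their inequalities appear in [4,11,17].

They also pointed to a difference between the variants of the VRP. The Dantzig–Fulkerson–Johnson (DFJ) constraints [5] carry over to the capacitated VRP, with one inequality with 0–1 coefficients per customer set [12]. For the DVRP they found the generalization harder, and for the TWVRP they knew of none. Formulations of time windows with 0–1 coefficients were later obtained from infeasible path constraints [2,10], but these are indexed by paths, of which there can be factorially many.

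We ask how much further lifting can achieve, and whether sets can replace paths. Call a system $\Sigma$ of linear inequalities in $(x,u)$ *valid* if every feasible routing satisfies it, with its earliest service times. Its *relaxation* consists of the vectors $x$ with $0\le x\le1$ that satisfy the degree equations and, for some $u$, the system $\Sigma$. An *infeasible point* is a binary solution of the degree equations that is not a feasible routing. The *margin* of $\Sigma$ is the smallest $\ell_1$-distance from an infeasible point to the relaxation.

A valid system is a formulation exactly when its margin is positive. A formulation in $x$ alone with integer coefficients of absolute value at most $\Delta$ has margin at least $1/\Delta$, once its right-hand sides are rounded. The capacitated VRP thus has margin at least 1 with fewer than $2^n$ inequalities.

For $0<\varepsilon\le1$, let $N(n,L,\varepsilon)$ be the number of inequalities needed for a valid system of margin at least $\varepsilon$, in the worst case over all instances. We prove that, for absolute constants $\gamma,\Gamma>0$, all large $n$ and $4n\le L\le2^n$,

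$$\big(\gamma\min\{\varepsilon L,\,L/n,\,\sqrt n\}\big)^n\ \le\ N(n,L,\varepsilon)\ \le\ \big(\Gamma+\Gamma\min\{\varepsilon L,\,L/n,\,n\}\big)^n.\tag{3}$$

The lower bound holds for a symmetric DVRP with two vehicles and allows arbitrary real coefficients. The upper bound holds for every TWVRP and uses $x$ only. Since (1)–(2) already have margin at least $1/(2L)$, no system of $2^{O(n)}$ valid inequalities, lifted or not, improves their worst-case margin by more than a constant factor when $L/n\to\infty$ and $L\le2^n$.

The closest earlier result is that of Kaibel and Weltge [9], who showed that formulations of the traveling salesman problem without additional variables have exponential size. That bound fails once $u$ is admitted, and it does not distinguish capacities from distances. Formulations with bounded coefficients are studied in [8]. The margin is essentially the robustness parameter of Averkov, Hojny and Schymura [3]. We know of no earlier superexponential lower bound on the size of DVRP or TWVRP formulations.

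The upper bound in (3) is established in Section 2 and the lower bound in Section 3. Consequences and extensions are given in Section 4.

## 2. Formulations with a prescribed margin for the TWVRP

Call a path of customers from $h$ to $l$ *late* if its length exceeds $b_l-a_h$. By the recursion for $u$, a routing is feasible if and only if it contains no late path. Every infeasible point therefore contains a late path or a circuit that avoids the depot.

**Proposition 1.** *Constraints (1)–(2) with $M=2L$ have margin at least $1/(2L)$.*

**Proof.** Sum (1) over the arcs of a late path from $h$ to $l$, and use $u_h\ge a_h$ and $u_l\le b_l$. This gives $M\sum(1-x_{ij})\ge1$. Summing over a circuit of customers gives the same inequality. □

In the rest of this section, circuits are excluded by the DFJ constraints

$$\sum_{i,j\in S}x_{ij}\le|S|-1\qquad(\emptyset\ne S\subseteq\{2,\dots,n\}).\tag{4}$$

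For a customer set $S$ and distinct $h,l\in S$, let $A(S,h,l)$ be the set of arcs from $S\setminus\{l\}$ to $S\setminus\{h\}$. Fix an integer $t$ with $1\le t\le L$. Choose residues $r_i\in\{0,\dots,t-1\}$ for $i\in S\setminus\{l\}$, let $\bar r$ be their sum, and put

$$d_{ij}=\Big\lfloor\frac{c_{ij}-r_i}{t}\Big\rfloor,\qquad \beta=\Big\lfloor\frac{b_l-a_h-\bar r}{t}\Big\rfloor,\qquad M_t=\Big\lceil\frac{3L}{t}\Big\rceil+2.$$

**Proposition 2.** *The constraints*

$$\sum_{(i,j)\in A(S,h,l)}(M_t+d_{ij})\,x_{ij}\le M_t(|S|-1)+\beta\tag{5}$$

*are valid, and there are at most $n^2(t+1)^n$ of them. Together with (4), they have margin at least $t/(7L)$.*

**Proof.** Suppose a feasible routing uses $|S|-1-s$ arcs of $A(S,h,l)$, and let $d$ be the sum of their values $d_{ij}$. We must show that $d\le\beta+sM_t$. These arcs partition $S$ into $s+1$ paths, each of length at most $L$. Note that $c_{ij}\ge td_{ij}+r_i$.

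*Case 1.* $s=0$. The single path runs from $h$ to $l$ and is not late. Hence $td+\bar r\le b_l-a_h$, and $d\le\beta$.

*Case 2.* $s\ge1$. Exactly $s$ vertices of $S\setminus\{l\}$ are not tails of these arcs, so $td+\bar r-st\le(s+1)L$. Also $t\beta>-L-\bar r-t$. Therefore $d-\beta<(s+2)L/t+s+1\le sM_t$.

Now take an infeasible point containing a late path from $h$ to $l$ with vertex set $S$. Let $r_i$ be the length, modulo $t$, of the path arc leaving $i$. Then $td+\bar r$ is the length of the path, so $d>\beta$ and (5) is violated. All coefficients are integers between 0 and $4L/t+3\le7L/t$, which gives the margin. The count follows from $\sum_St^{|S|}\le(t+1)^n$. □

For $t=1$, constraints (5) are indexed by a set and two vertices, much like (4), but their coefficients are of order $L$. At the other extreme, coefficients 0 and 1 suffice.

**Proposition 3.** *Margin 1 is attained by adding to (4) at most*

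$$\min\{\,n!,\ n^2(e+2eL/n)^n\,\}$$

*valid inequalities in $x$ with 0–1 coefficients.*

**Proof.** The first bound is given by the infeasible path constraints [2], which forbid the use of all arcs of a late path.

For the second, take $S,h,l$ and positive integers $\theta_i$ $(i\in S\setminus\{l\})$ with $b_l-a_h<\sum_i\theta_i\le2L$. Impose

$$\sum_{(i,j)\in A(S,h,l):\ c_{ij}\ge\theta_i}x_{ij}\le|S|-2.$$

A routing violating this inequality contains a late path, so the inequality is valid. If an infeasible point contains a late path, take one with the fewest arcs. Its length is at most $2L$, and its arc lengths define a violated inequality. There are at most $n^2\binom{2L+n}{n}\le n^2(e+2eL/n)^n$ choices. □

The upper bound in (3) now follows for $n\ge7$. If the minimum is attained by $\varepsilon L$, then $\varepsilon\le1/7$, and Proposition 2 applies with $t=\lceil7\varepsilon L\rceil$. Otherwise Proposition 3 applies.

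## 3. Lower bounds for the DVRP

We examine routes that exceed the limit by one unit. An inequality that cuts off many of them with a large margin must confine their arrival times to sparse sets. For random distances, few routes can keep their arrival times in such sets.

Throughout this section, $n$ is large, $4n\le L\le2^n$ and $0<\varepsilon\le1$. Logarithms are to base 2 and $\|\cdot\|$ is the spectral norm.

### 3.1. The instances

Put $K=\lfloor L/(4n)\rfloor$, so that $K\ge L/(8n)$. Single out two customers $y$ and $z$. Let $W$ be the set of the other $k=n-3$ customers, and fix $w\in W$. Between vertices other than $z$, draw the distances $c_{ij}=c_{ji}$ independently and uniformly from $\{K,\dots,2K-1\}$.

Let $E$ be the 0–1 matrix with rows and columns indexed by $W\times\mathbb Z_K$ that has a 1 in position $((i,s),(j,s'))$ if and only if $i\ne j$ and $s'\equiv s+c_{ij}\pmod K$. The following lemma uses the standard Fourier decomposition of a cyclic lift of a graph; see, for example, [1].

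**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability $1-o(1)$, for every $R$, every submatrix of $E$ with at most $R$ rows and at most $R$ columns has norm at most $R/K+C_0\sqrt n$.*

**Proof.** The Fourier transform on $\mathbb Z_K$ makes $E$ block diagonal. Block $\nu\in\mathbb Z_K$ has zero diagonal and off-diagonal entries $\omega^{\nu c_{ij}}$, where $\omega$ is a primitive $K$-th root of unity. For $\nu\ne0$, the entries above the diagonal are independent, have mean zero and have modulus 1.

By [15, Theorem 4.4.5], a real $k\times k$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt k+v)$ with probability at least $1-2e^{-v^2}$, where $C$ is absolute. Apply this with $v=\sqrt n$ to the real and imaginary parts of the upper triangle of each block. With probability at least $1-4Ke^{-n}=1-o(1)$, all blocks with $\nu\ne0$ have norm at most $C_0\sqrt n$.

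Write $E=E_0+E_1$, where $E_0$ is the contribution of block 0. Then $\|E_1\|\le C_0\sqrt n$. The entries of $E_0$ are 0 or $1/K$, so its submatrices of the stated size have norm at most $R/K$. □

Fix distances with this property. An *ordering* is a list $P=(i_1,\dots,i_k)$ of all vertices of $W$ with $i_1=w$. Let $\ell(P)$ be the length of the path $(i_1,\dots,i_k,1)$. This length lies in $[kK,2kK)$. Let $\Lambda$ be its most frequent value, and call $P$ *critical* if $\ell(P)=\Lambda$. The number of critical orderings is at least

$$\frac{(k-1)!}{kK}.\tag{6}$$

It remains to place $z$. Put $Z=\lfloor(L+1-\Lambda)/2\rfloor$, so that $Z\ge nK$. Let $z$ be at distance $Z$ from every other customer, and at distance $L+1-\Lambda-Z\in\{Z,Z+1\}$ from the depot. All distances are symmetric, are at most $L$ and satisfy the triangle inequality. With $m=2$, this defines a DVRP instance $I(n,L)$.

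Each ordering $P$ gives two routings:

$$R_0(P):\ (1,z,P,1),\ (1,y,1);\qquad\qquad R_1(P):\ (1,P,1),\ (1,z,y,1).$$

The route $(1,z,P,1)$ has length $L+1-\Lambda+\ell(P)$. The route $(1,z,y,1)$ has length $L+1-\Lambda+c_{y1}\le L$, and the other two routes are shorter than $2nK\le L$. Hence $R_1(P)$ is always feasible, while $R_0(P)$ is feasible if and only if $\ell(P)<\Lambda$.

Identify a routing, feasible or not, with its vector $(x,u)$. Put $\eta=\varepsilon/5$. For a critical ordering $P$, define the *test point*

$$(1-\eta)R_0(P)+\eta R_1(P).\tag{7}$$

The two routings differ in four arc variables. The $x$-part of (7) is therefore at distance $4\eta<\varepsilon$ from an infeasible point. It also satisfies the degree equations and $0\le x\le1$. Consequently, a system of margin at least $\varepsilon$ must cut off every test point.

### 3.2. The test points cut off by one inequality

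Fix a valid inequality. Let $X$ be the set of critical orderings whose test points violate it, and assume $X\ne\emptyset$.

The *state* of a prefix $Q=(i_1,\dots,i_p)$ of an ordering is the pair $(S_p,i_p)$, where $S_p=\{i_1,\dots,i_p\}$. These are the states of the dynamic program of Held and Karp [7]. Let $T(Q)$ be the length of the path $Q$. If a prefix of an ordering is replaced by another prefix with the same state, the result is again an ordering.

**Lemma 2.** *Numbers $\xi(Q)\ge0$ can be assigned to the prefixes so that:*

(i) *along every $P\in X$, they are nondecreasing and less than $1/\eta$;*

(ii) *if $Q$ is a prefix of some $P\in X$, and $Q'$ has the same state and $T(Q')<T(Q)$, then $\xi(Q')>\xi(Q)+1$.*

**Proof.** For an arc $(i,j)$ of a routing, let $U_{ij}$ be the set of customers that the vehicle has yet to visit when it starts along this arc. Then $u_h$ is the sum of $c_{ij}$ over the arcs used with $h\in U_{ij}$. On routings, the slack of the inequality therefore has the form

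$$\text{constant}+\sum_{(i,j)\text{ used}}g(i,j,U_{ij})\tag{8}$$

for some real function $g$.

Let $\varphi_0(P)$ and $\varphi_1(P)$ be the slacks at $R_0(P)$ and $R_1(P)$. The arc leaving $i_p$ has the set $W\setminus S_p$ in both routings. All the remaining arcs, and their sets, are independent of $P$. Hence $D=\varphi_1(P)-\varphi_0(P)$ does not depend on $P$.

For $P\in X$, violation at (7) means $\varphi_1(P)<(1-\eta)D$. Since $\varphi_1\ge0$, this forces $D>0$. For an ordering $P'$ with $\ell(P')<\Lambda$, validity at $R_0(P')$ gives $\varphi_1(P')\ge D$. Thus $F=\varphi_1/(\eta D)$ satisfies

$$F\ge0,\qquad F(P)<\frac1\eta-1\quad(P\in X),\qquad F(P')\ge\frac1\eta\quad(\ell(P')<\Lambda).\tag{9}$$

For a prefix $Q=(i_1,\dots,i_p)$, define

$$f(Q)=\frac1{\eta D}\sum_{q<p}g(i_q,i_{q+1},W\setminus S_q),\qquad \xi(Q)=f(Q)-\min_{Q'}f(Q'),$$

where $Q'$ ranges over all prefixes with the state of $Q$. By (8), replacing $Q$ by such a $Q'$ in an ordering changes $F$ by $\xi(Q')-\xi(Q)$.

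To prove (i), note that appending the same vertex to $Q$ and to a minimizing $Q'$ preserves their difference in $f$. Hence $\xi$ cannot decrease along an ordering. For a complete ordering $P\in X$, the inequality $F\ge0$ gives $\xi(P)\le F(P)<1/\eta$.

To prove (ii), replace $Q$ by $Q'$ in $P$. The resulting ordering $P'$ has $\ell(P')<\Lambda$. By (9), $\xi(Q')-\xi(Q)=F(P')-F(P)>1$. □

Part (ii) has the following consequence for every positive integer $B$.

$(*)$ *Prefixes of members of $X$ that have the same state and the same value of $\lfloor\xi/B\rfloor$ have at most $B$ different lengths.*

### 3.3. Counting the test points

We need a standard relation between the Shannon entropy $H$ and the spectral norm.

**Lemma 3.** *Let $(\alpha,\alpha')$ be a random position, with any distribution, of an entry 1 in a 0–1 matrix of norm at most $\lambda$. Then*

$$H(\alpha'\mid\alpha)+H(\alpha\mid\alpha')\le2\log\lambda.$$

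**Proof.** Let $\pi$ be the joint distribution, with marginals $\mu$ and $\mu'$. By Jensen's inequality, half the left-hand side is

$$\sum_{\pi(a,a')>0}\pi(a,a')\log\frac{\sqrt{\mu(a)\mu'(a')}}{\pi(a,a')}\ \le\ \log\sum_{\pi(a,a')>0}\sqrt{\mu(a)\mu'(a')}.$$

The last sum is at most $\lambda$, because $\sqrt\mu$ and $\sqrt{\mu'}$ are nonnegative unit vectors. □

**Proposition 4.** *There is an absolute constant $\gamma>0$ such that, for large $n$ and $4n\le L\le2^n$, every valid system for $I(n,L)$ with margin at least $\varepsilon$ has at least $(\gamma\tau)^n$ inequalities, where $\tau=\min\{\varepsilon L,L/n,\sqrt n\}$.*

**Proof.** We bound $|X|$ for one inequality. Put

$$B=\Big\lceil\frac1{\eta k}\Big\rceil,\qquad\lambda=\frac{kB}{K}+C_0\sqrt n.$$

Classify the members of $X$ by the sequence of values $\lfloor\xi/B\rfloor$ of their $k$ prefixes. By Lemma 2(i), this sequence is nondecreasing with entries in $\{0,\dots,k-1\}$. There are therefore at most $4^k$ classes.

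Let $P=(i_1,\dots,i_k)$ be uniformly distributed on one class $Y$, and put

$$\alpha_p=\big(i_p,\ T(i_1,\dots,i_p)\bmod K\big).$$

Then $(\alpha_p,\alpha_{p+1})$ is the position of an entry 1 of $E$.

Condition on $S_p=S$. By $(*)$ applied to the states $(S,i)$, the variable $\alpha_p$ takes at most $kB$ values. By $(*)$ applied to the states $(S\cup\{j\},j)$, so does $\alpha_{p+1}$. Apply Lemmas 1 and 3 and average over $S$. This gives

$$H(\alpha_{p+1}\mid\alpha_p,S_p)+H(\alpha_p\mid\alpha_{p+1},S_p)\le2\log\lambda\qquad(p=1,\dots,k-1).\tag{10}$$

We now reveal $P$ in both directions. The prefix $(i_1,\dots,i_p)$ determines $S_p$ and $\alpha_p$, so the chain rule gives

$$\log|Y|\le\sum_{p=1}^{k-1}H(\alpha_{p+1}\mid\alpha_p,S_p).$$

The suffix $(i_{p+1},\dots,i_k)$ determines $S_p$. Because $\ell(P)=\Lambda$, it also determines $\alpha_{p+1}$. The chain rule in reverse order gives

$$\log|Y|\le\log k+\sum_{p=1}^{k-1}H(\alpha_p\mid\alpha_{p+1},S_p).$$

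Adding these two inequalities and using (10) yields $|Y|\le\sqrt k\,\lambda^{k-1}$. Hence $|X|\le4^k\sqrt k\,\lambda^{k-1}$.

Since $kB\le5/\varepsilon+n$ and $K\ge L/(8n)$,

$$\lambda\le\frac{40n}{\varepsilon L}+\frac{8n^2}{L}+C_0\sqrt n\le\frac{(48+C_0)\,n}{\tau}.$$

Every test point must be cut off. By (6), the number of inequalities is at least

$$\frac{(k-1)!}{kK\cdot4^k\sqrt k\,\lambda^{k-1}}\ \ge\ \tau^{\,n-4}\,2^{-O(n)},$$

where we used $k-1=n-4$, $(k-1)!\ge((k-1)/e)^{k-1}$ and $K\le2^n$. As $\tau^4\le n^2$, the result follows. □

This completes the proof of (3).

### 3.4. Instances with large distances

When the distances have about $n$ bits, the lower bound can be raised almost to $n!$.

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. For large $n$, the instance $I(n,2^n)$ can be chosen so that every valid system with margin at least $2^{-n/\log n}$ has at least $n!/(C_1\log n)^n$ inequalities.*

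**Proof.** Put $\varepsilon=2^{-n/\log n}$ and $s=\lfloor n/(4\log n)\rfloor$. Two different paths in $W$ with the same first vertex have different sets of undirected edges, so their lengths agree with probability at most $1/K$. There are at most $sn^{2s+2}\le n^32^{n/2}=o(K)$ such pairs in which both paths have the same number of arcs and this number is at most $s$. We may therefore choose the distances so that Lemma 1 holds and the two lengths differ in each of these pairs.

Choose positions $1=p_0<p_1<\dots<p_q=k$ with gaps at most $s$ and $q\le5\log n$. For $P\in X$, record the state and the value $\lfloor\xi\rfloor$ of the prefixes ending at $p_1,\dots,p_q$. There are at most $q^kk^q$ sequences of states and at most $(6/\varepsilon)^q$ sequences of values.

By $(*)$ with $B=1$, the record determines the lengths of these prefixes. It thus determines the first vertex and the length of each of the $q$ pieces of $P$, and hence $P$ itself. It follows that

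$$|X|\le q^k(6k/\varepsilon)^q\le(\log n)^n\,2^{O(n)}.$$

Dividing (6) by this bound gives the result. □

## 4. Consequences and extensions

We return to the two questions raised in the introduction. We may assume that $\gamma\le1/2$.

**Proposition 6.** *The following hold for all sufficiently large $n$.*

(i) *Fix $a\ge1$, put $t=2a/\gamma$, and let $tn\le L\le2^n$. Every valid system for $I(n,L)$ with at most $a^n$ inequalities has margin less than $t/L$.*

(ii) *For $L=\lceil n^{3/2}\rceil$, every formulation of $I(n,L)$ in the arc variables with integer coefficients of absolute value at most $n$ has at least $(\gamma\sqrt n)^n$ inequalities.*

(iii) *Every formulation of the instance of Proposition 5 in the arc variables with integer coefficients of absolute value at most $2^{n/\log n}$ has at least $(n!)^{1-o(1)}$ inequalities.*

**Proof.** Apply Proposition 4 with $\varepsilon=t/L$ for (i) and with $\varepsilon=1/n$ for (ii). Part (iii) follows from Proposition 5. □

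Part (i) limits every valid lifting of (1)–(2), however many arc variables and infeasible arc combinations it uses. Part (ii) rules out a formulation of the DVRP or the TWVRP in the arc variables whose inequalities have bounded integer coefficients and are indexed by a bounded number of customer sets. This accounts for the contrast with the capacitated VRP observed in [6]. By part (iii), the number of infeasible path constraints is optimal in the worst case among formulations with such coefficients, up to a factor $(n!)^{o(1)}$.

The proofs used very little about the variables $u_i$, and they cover stronger models.

**Proposition 7.** *Propositions 4 and 5 remain true under both of the following changes.*

(i) *The system may use any number of further variables whose values on routings have the form (8).*

(ii) *Inequalities satisfied by all routings, feasible or not, are not counted.*

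**Proof.** Extend the vectors $R_0(P)$ and $R_1(P)$ by the values of the new variables. Every slack still has the form (8), which is all that Lemma 2 requires. Each test point is a convex combination of two routings, so it satisfies all the inequalities in (ii). □

The variables allowed by (i) include positions, cumulative loads, precedence indicators, and flows that carry one commodity from the depot to each customer. By (ii), even a complete description of the convex hull of the routings without a distance limit does not reduce the lower bounds.

The argument does not cover the products $u_ix_{ij}$ used in arc-based time formulations [13], or variables indexed by time, as in arc-flow models (see, for example, [16]). It also leaves a gap in (3) when $\min\{\varepsilon L,L/n\}$ is much larger than $\sqrt n$. In that range, (3) determines $\log N(n,L,\varepsilon)$ only to within a factor $2+o(1)$.
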